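\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\db}{\bar{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hR}{\widehat{R}}

\begin{document}

\title{A Short Consistency Proof for Neural Estimation of the Indirect Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The indirect rate-distortion function (iRDF) gives the limit of lossy compression when the encoder sees only a noisy observation of the source. Yu, Sun and Zhang estimate it from samples with two neural networks, one for the reduced distortion measure and one for the reproduction distribution. Their proof of strong consistency combines uniform approximation of the distortion measure, an earlier analysis of generative networks under Lipschitz distortion, and a uniform law of large numbers. We give a short proof that needs none of the three. The distortion network is chosen before the generator, so that its continuity replaces all regularity of the true distortion measure, and approximation almost everywhere suffices for both networks. What remains is dominated convergence and the ordinary strong law of large numbers. The distortion measure may be discontinuous, unbounded or infinite-valued, and the two sample sizes may grow at unrelated speeds.
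\end{abstract}

\section{Introduction}
In the \textit{indirect} rate distortion problem of Dobrushin and Tsybakov \cite{DT}, an encoder compresses an observation $X$, while the reproduction $Y$ is judged against a hidden source $S$ by a distortion measure $d:\mathcal{S}\times\cY\to[0,+\infty]$. The best trade-off, the indirect rate-distortion function (iRDF), equals the ordinary rate-distortion function (RDF) of $X$ under the reduced distortion measure \cite{DT,Berger,Wits}
\begin{align}
\db(x,y)=E[d(S,y)\mid X=x].
\end{align}

Estimation of the ordinary RDF from samples has been studied in several forms. Harrison and Kontoyiannis \cite{HK} proved consistency of plug-in estimators, and Yang et al.\ \cite{YENM} gave finite-sample bounds under quadratic distortion. Building on the mapping approach of Rose \cite{Rose}, Lei, Hassani and Saeedi Bidokhti \cite{LHS} represented the reproduction distribution by a generative network and proved strong consistency for Lipschitz distortion measures. Li et al.\ \cite{Li} adapted their result to semantic sources, again under a Lipschitz condition. See \cite{Survey} for a recent survey.

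For the iRDF, $\db$ is itself unknown. The Neural Estimator of Indirect Rate Distortion (NEIRD) of Yu, Sun and Zhang \cite{YSZ} therefore uses a second network in place of $\db$. Their main result \cite[Thm.~2]{YSZ} states that suitable parameters of the two networks bring the estimate, almost surely and for all large datasets, within any prescribed distance of the iRDF. Their proof, the only one we know of, has three ingredients. It approximates $\db$ uniformly on $\cX\times\cY$, it refers to the argument of \cite{LHS} for the generator, and it applies a uniform law of large numbers to the nested sample averages. The first two require regularity of $\db$ that the theorem does not mention, and that fails for a Gaussian model with quadratic distortion.

In this work, we prove the theorem without these ingredients. We keep the division into approximation and estimation used in \cite{MINE,YSZ}, and simplify both parts. For approximation, we reverse the order of \cite{YSZ}: we replace $\db$ by a network while the reproduction distribution is still the optimal one, and only then replace the generator. The first replacement has to be accurate under just one fixed distribution, and the second takes place inside a bounded continuous function. Both are therefore instances of dominated convergence. For estimation, a device of Maker \cite{Maker} and Breiman \cite{Breiman} from ergodic theory, taking the supremum of the tail errors, reduces the nested averages to the ordinary strong law.

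\section{Problem Formulation}\label{sec:problem}
Let $\cX\subseteq\mathbb{R}^p$ and $\cY\subseteq\mathbb{R}^q$ be Borel sets, and let $\db:\cX\times\cY\to[0,+\infty]$ be Borel. Logarithms are natural, and $0\cdot\infty=0$. The iRDF is
\begin{align}
R(D)=\inf_{P_{Y|X}:\,E[\db(X,Y)]\le D} I(X;Y).
\end{align}
For $\lambda\ge0$, its Lagrangian has the classical forms \cite{Csiszar}
\begin{align}
F(\lambda)&=\inf_{P_{Y|X}}\big\{I(X;Y)+\lambda E[\db(X,Y)]\big\}\label{eq:F1}\\
&=\inf_{Q_Y}-E_{P_X}\Big[\log E_{Q_Y}\big[\e^{-\lambda\db(X,Y)}\big]\Big].\label{eq:F2}
\end{align}
As in \cite{YSZ}, the point to be estimated is defined by a minimizer $Q_Y^*$ of \eqref{eq:F2}, so we take the infimum to be finite and attained. Nothing else is assumed about the model, and any minimizer may be used.

Let $D_\lambda$ be the value of $E[\db(X,Y)]$ under the tilted channel $P_{Y|X}(\mathrm{d}y|x)\propto\e^{-\lambda\db(x,y)}Q_Y^*(\mathrm{d}y)$. This channel has $I(X;Y)\le D(P_{Y|X}\|Q_Y^*|P_X)=F(\lambda)-\lambda D_\lambda$, whereas \eqref{eq:F1} gives $R(D)\ge F(\lambda)-\lambda D$ for all $D$. The target is thus
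\begin{align}
R(D_\lambda)=F(\lambda)-\lambda D_\lambda.\label{eq:target}
\end{align}

Let $Z$ have an atomless distribution $P_Z$, for instance uniform or Gaussian, on a Euclidean space $\cZ$. Following the mapping approach \cite{Rose,YSZ}, fix a Borel map $T^*:\cZ\to\cY$ with $T^*(Z)\sim Q_Y^*$. To obtain one, identify $\cZ$ and $\cY$ with Borel subsets of $\mathbb{R}$, and apply the distribution function of $P_Z$ followed by the quantile function of $Q_Y^*$.

\section{Neural Estimator and Consistency Analysis}
We first prove a continuity property of the quantities in \eqref{eq:target}, then recall the estimator and prove the theorem. The last subsection is a supplement that the proof does not use.

\subsection{Continuity in the Distortion Measure}
Let $\lambda>0$. For a Borel function $h:\cX\times\cZ\to[0,+\infty]$, put
\begin{gather*}
a_h(x)=E\big[\e^{-\lambda h(x,Z)}\big],\quad
b_h(x)=E\big[h(x,Z)\e^{-\lambda h(x,Z)}\big],\\
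\psi_h(x)=\big(-\log a_h(x),\ b_h(x)/a_h(x)\big),\\
\Psi(h)=\big(\cL(h),\cD(h)\big)=E[\psi_h(X)].
\end{gather*}
Here $\cL(h)\in[0,+\infty]$ is always defined, and $\cD(h)$ is defined when $\cL(h)<\infty$. If $h(x,z)=g(x,T(z))$, we write $\Psi(g,T)$ for $\Psi(h)$, and similarly for $\cL$ and $\cD$. By Section~\ref{sec:problem},
\begin{align}
\Psi(\db,T^*)=(F(\lambda),D_\lambda).\label{eq:opt}
\end{align}
Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb{R}^2$.

\begin{prop}\label{prop:dc}
Suppose that $h_l\to h$ almost everywhere (a.e.) under $P_X\otimes P_Z$, and that $0\le h_l\le H$ with $\cL(H)<\infty$. Then $\Psi(h_l)\to\Psi(h)$.
\end{prop}
\begin{proof}
The functions $\e^{-\lambda t}$ and $t\e^{-\lambda t}$ are bounded and continuous on $[0,+\infty]$. By Fubini's theorem and bounded convergence, $a_{h_l}\to a_h$ and $b_{h_l}\to b_h$ $P_X$-a.e. Since $a_{h_l}\ge a_H>0$ a.e., also $\psi_{h_l}\to\psi_h$ a.e. Jensen's inequality for the concave function $-w\log w$, with $w=\e^{-\lambda h_l(x,Z)}$, gives $\lambda b_{h_l}\le-a_{h_l}\log a_{h_l}$. Hence
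\begin{align}
0\le\lambda\,b_{h_l}/a_{h_l}\le-\log a_{h_l}\le-\log a_H.\label{eq:jensen}
\end{align}
The right side has finite mean $\cL(H)$, so dominated convergence applies to both coordinates.
\end{proof}

\subsection{NEIRD Estimator}
By a network we mean a feed-forward ReLU network. We use the universal approximation theorem in the following form \cite[Thm.~2.4]{HSW}. Let $\sigma$ be a squashing function, that is, nondecreasing with limits $0$ and $1$, and let $\mu$ be a probability measure on a Euclidean space. Then every real Borel function is a limit in $\mu$-probability of one-hidden-layer networks with activation $\sigma$. Take $\sigma(t)=t^+-(t-1)^+$, treat each output coordinate separately, and pass to a subsequence. This gives:
\begin{itemize}
\item[(U)] Every Borel map $f$ into a Euclidean space is a $\mu$-a.e.\ limit of networks. If $f$ has values in $[0,K]$, the networks can be chosen with values in $[0,K]$.
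\end{itemize}
For the second sentence, append the layer $t\mapsto t^+-(t-K)^+$. Our proof of the theorem uses only (U) and the continuity of networks.\footnote{Any continuous squashing activation $\sigma$ works as well. Since $\sigma$ takes every value in $(0,1)$, a $[0,K]$-valued $f$ is a uniform limit of functions $K\sigma(u)$ with $u$ simple. Approximate $u$ in probability by networks $v$, and use $K\sigma(v)$.}

Let $(x_i)_{i\ge1}$ and $(z_j)_{j\ge1}$ be independent i.i.d.\ sequences drawn from $P_X$ and $P_Z$. Given a generator network $T_\theta:\cZ\to\mathbb{R}^q$ and a distortion network $g_{\hat\theta}:\mathbb{R}^p\times\mathbb{R}^q\to\mathbb{R}$, set $h_{ij}=g_{\hat\theta}(x_i,T_\theta(z_j))$. The NEIRD estimates \cite{YSZ} are\footnote{Formula \eqref{eq:hD} is the empirical version of $D_\lambda$, as intended in \cite[(15)]{YSZ}, where the indices and the normalization are misprinted.}
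\begin{align}
\hL&=-\frac1n\sum_{i=1}^n\log\Big(\frac1m\sum_{j=1}^m\e^{-\lambda h_{ij}}\Big),\\
\hD&=\frac1n\sum_{i=1}^n\frac{\sum_{j=1}^m h_{ij}\e^{-\lambda h_{ij}}}{\sum_{j=1}^m\e^{-\lambda h_{ij}}},\label{eq:hD}\\
\hR&=\hL-\lambda\hD.\label{eq:hR}
\end{align}
Thus $(\hL,\hD)$ is $\Psi(g_{\hat\theta},T_\theta)$ with $P_X$ and $P_Z$ replaced by the empirical distributions.

\subsection{Consistency Analysis}
The following is \cite[Thm.~2]{YSZ}, with an added conclusion about $\hL$ and $\hD$.

\begin{thm}\label{thm:main}
Fix $\lambda\ge0$ and $\epsilon>0$. For some $k$, there are compact sets $\Theta,\hat\Theta\subset\mathbb{R}^k$ and parameters $\theta\in\Theta$, $\hat\theta\in\hat\Theta$ such that, with probability one, there exist $N$ and $M$ with
\begin{align}
|\hR-R(D_\lambda)|\le\epsilon\quad\text{for all }n\ge N,\ m\ge M.
\end{align}
If $\lambda>0$, then also $|\hL-F(\lambda)|\le\epsilon$ and $|\hD-D_\lambda|\le\epsilon$ for these $n$ and $m$.
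\end{thm}
\begin{proof}
If $\lambda=0$, then $\hR=0=R(D_0)$ for any networks. Let $\lambda>0$ and $\delta=\epsilon/(1+\lambda)$. By \eqref{eq:target}, \eqref{eq:opt} and \eqref{eq:hR}, it suffices to find networks $g$ and $T$ for which $(\hL,\hD)$ converges almost surely, as $\min(n,m)\to\infty$, to a point at distance less than $\delta$ from $\Psi(\db,T^*)$. Any compact sets containing their parameter vectors, padded to a common length $k$, then serve as $\Theta$ and $\hat\Theta$.

\textit{Approximation.} We apply Proposition~\ref{prop:dc} three times.
\begin{enumerate}
\item Let $\db_K=\min(\db,K)$. As $K\to\infty$, we have $\Psi(\db_K,T^*)\to\Psi(\db,T^*)$, taking $H(x,z)=\db(x,T^*(z))$. Fix $K$ with error below $\delta/3$.
\item By (U), some $[0,K]$-valued networks $g_l$ converge to $\db_K$ a.e.\ under $P_X\otimes Q_Y^*$. Since $T^*(Z)\sim Q_Y^*$, we have $\Psi(g_l,T^*)\to\Psi(\db_K,T^*)$, taking $H=K$. Fix $g=g_l$ with error below $\delta/3$.
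\item By (U), some networks $T_l$ converge to $T^*$ a.e.\ under $P_Z$. Since $g$ is continuous, $g(x,T_l(z))\to g(x,T^*(z))$ a.e., so $\Psi(g,T_l)\to\Psi(g,T^*)$, again taking $H=K$. Fix $T=T_l$ with error below $\delta/3$.
\end{enumerate}
Together these give $\|\Psi(g,T)-\Psi(\db,T^*)\|<\delta$.

\textit{Estimation.} Let $h(x,z)=g(x,T(z))$ and $\psi=\psi_h$. Define $\psi^{(m)}$ like $\psi$, with expectations over $Z$ replaced by averages over $z_1,\dots,z_m$. Then
\begin{align*}
(\hL,\hD)=\frac1n\sum_{i=1}^n\psi^{(m)}(x_i),
\end{align*}
and $\psi$ and $\psi^{(m)}$ take values in $[0,\lambda K]\times[0,K]$. For each $x$, the strong law applied to the two inner averages gives $\psi^{(m)}(x)\to\psi(x)$ almost surely. By Fubini's theorem, for almost every sequence $(z_j)$ this convergence holds for $P_X$-a.e.\ $x$. Condition on such a sequence, which leaves the $x_i$ i.i.d., and put
\begin{align*}
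\Delta_M(x)=\sup_{m\ge M}\|\psi^{(m)}(x)-\psi(x)\|.
\end{align*}
By bounded convergence, $E_{P_X}[\Delta_M(X)]\to0$ as $M\to\infty$. For all $m\ge M$,
\begin{align*}
\|(\hL,\hD)-\Psi(h)\|&\le\frac1n\sum_{i=1}^n\Delta_M(x_i)\\
&\quad+\Big\|\frac1n\sum_{i=1}^n\psi(x_i)-\Psi(h)\Big\|.
\end{align*}
The right side does not involve $m$. By the strong law, almost surely it tends to $E_{P_X}[\Delta_M(X)]$ as $n\to\infty$, for every integer $M$. Letting $M\to\infty$ shows that $(\hL,\hD)\to\Psi(g,T)$ almost surely as $\min(n,m)\to\infty$.
\end{proof}

We add three comments on the statement.

First, $N$ and $M$ depend on the sample path, as they must. We have $\hR\le\lambda(\max h_{ij}-\min h_{ij})$. For fixed $n$ and $m$, the samples cluster near one point of $\cX\times\cZ$ with positive probability, and then $\hR$ is close to zero. So deterministic thresholds are impossible when $R(D_\lambda)>\epsilon$.

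Second, the generator can be made to take values in $\cY$ when $\cY$ is a closed proper subset of $\mathbb{R}^q$. Append a Borel nearest-point map $\pi$ onto $\cY$, such as rounding for a finite alphabet. Since $|\pi(t)-y|\le2|t-y|$ for $y\in\cY$, we still have $\pi\circ T_l\to T^*$ a.e., and the proof is unchanged.

Third, $\hR$ is evaluated at the given parameters, as in the definition and the theorem of \cite{YSZ}. One line of the proof there, \cite[(25)]{YSZ}, instead takes the infimum of $\hL-\lambda\hD$ over the parameters. Jensen's inequality shows, as in \eqref{eq:jensen}, that this infimum is zero whenever a constant network is allowed. The training algorithm of \cite{YSZ} minimizes $\hL$, which we consider next.

\subsection{Data-Dependent Parameters}
Like \cite[Thm.~2]{YSZ}, Theorem~\ref{thm:main} asserts that good parameters exist, not that gradient descent finds them. Wald's covering argument \cite{Wald} extends our estimation step to parameters chosen from the data. It follows that successful training yields a point near the iRDF curve, even when the tangent point of slope $-\lambda$ is not unique.

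\begin{prop}\label{prop:trained}
Let $\lambda,\eta>0$. Let $\Theta$ and $\hat\Theta$ be compact parameter sets of fixed architectures, with $0\le g_{\hat\theta}\le K$ for all $\hat\theta\in\hat\Theta$. Then almost surely, as $\min(n,m)\to\infty$,
\begin{align}
\sup_{\Theta\times\hat\Theta}\|(\hL,\hD)-\Psi(g_{\hat\theta},T_\theta)\|\to0.\label{eq:unif}
\end{align}
Suppose further that every $T_\theta$ maps into $\cY$, and that $\cL(\db,T_{\theta_0})\le F(\lambda)+\eta$ for some $\theta_0\in\Theta$. Then almost surely, for all large $n$ and $m$, every pair $(\theta,\hat\theta)\in\Theta\times\hat\Theta$ with
\begin{align*}
\sup_{\cX\times\cY}|g_{\hat\theta}-\db|\le\eta,\qquad
\hL(\theta,\hat\theta)\le\inf_{\theta'\in\Theta}\hL(\theta',\hat\theta)+\eta
\end{align*}
satisfies $|\hD-D'|\le2\eta$ and $|\hR-R(D')|\le3(1+\lambda)\eta$ for some $D'$.
\end{prop}
\begin{proof}
For $[0,K]$-valued $h$ and $h'$ we have $a_h,a_{h'}\ge\e^{-\lambda K}$, so $\|\Psi(h)-\Psi(h')\|\le C\,E_{P_X\otimes P_Z}|h-h'|$ with $C=C(\lambda,K)$. The same bound holds under the empirical distributions. Write $\vartheta=(\theta,\hat\theta)$ and $h_\vartheta(x,z)=g_{\hat\theta}(x,T_\theta(z))$, and let $\gamma>0$. By continuity in $\vartheta$ and bounded convergence, each $\vartheta$ has a neighborhood $B$ in $\Theta\times\hat\Theta$ such that $\omega=\sup_{\vartheta'\in B}|h_{\vartheta'}-h_\vartheta|$ has mean at most $\gamma$. The estimation step applies to $h_\vartheta$. With $\frac1m\sum_j\omega(x,z_j)$ in place of $\psi^{(m)}(x)$, it also shows that the empirical mean of $\omega$ tends to $E[\omega]$. Hence the supremum in \eqref{eq:unif}, restricted to $B$, almost surely has upper limit at most $2C\gamma$. Taking a finite subcover and letting $\gamma\to0$ along a sequence proves \eqref{eq:unif}.

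Once the supremum in \eqref{eq:unif} is at most $\eta$, comparison with $\theta_0$ gives
\begin{align}
\hL(\theta,\hat\theta)\le\cL(g_{\hat\theta},T_{\theta_0})+2\eta\le F(\lambda)+(3+\lambda)\eta.\label{eq:near}
\end{align}
Tilt the law of $T_\theta(Z)$ by $\e^{-\lambda g_{\hat\theta}(x,y)}$. As in Section~\ref{sec:problem}, the resulting channel has $E[g_{\hat\theta}(X,Y)]=\cD(h_\vartheta)$ and $I(X;Y)\le\cL(h_\vartheta)-\lambda\cD(h_\vartheta)$. Its true distortion $D'=E[\db(X,Y)]$ therefore satisfies $|D'-\hD|\le2\eta$ and $R(D')\le\hR+(1+\lambda)\eta$. In the other direction, \eqref{eq:near} gives $\hR\le F(\lambda)-\lambda D'+3(1+\lambda)\eta$, and $F(\lambda)-\lambda D'\le R(D')$.
\end{proof}

\section{Examples}
Theorem~\ref{thm:main} applies directly to the following models from the experiments in \cite{YSZ}.

1) In the jointly Gaussian model with quadratic distortion, $\db(x,y)=c+|Ax-y|^2$ for a constant $c$ and a matrix $A$. This function is not Lipschitz, and its uniform distance from every network is infinite, because networks grow at most linearly. Nevertheless $F(\lambda)$ is finite, and reverse water-filling for $AX$ supplies $Q_Y^*$ \cite{Berger}.

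2) For a source with finitely many labels, $\cY$ is finite under Hamming distortion and is the probability simplex under logarithmic loss. In the second case $\db$ can be infinite on the boundary. In both cases $\cY$ is compact and $\e^{-\lambda\db(x,y)}$ is continuous in $y$. By Fatou's lemma, the objective in \eqref{eq:F2} is weakly lower semicontinuous, so it attains its minimum. A suitable constant reproduction shows that the minimum is finite.

\section{Conclusion}
We have derived the consistency theorem of Yu, Sun and Zhang from almost everywhere approximation by networks, dominated convergence and the strong law of large numbers. Choosing the distortion network before the generator removes the need for any regularity of the reduced distortion measure. The same argument controls the estimated distortion and the Lagrangian together with the estimated rate.

\begin{thebibliography}{99}
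\bibitem{DT} R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inform. Theory}, vol.~8, no.~5, pp.~293--304, 1962.
\bibitem{Berger} T.~Berger, \emph{Rate Distortion Theory}. Prentice Hall, 1971.
\bibitem{Wits} H.~Witsenhausen, ``Indirect rate distortion problems,'' \emph{IEEE Trans. Inform. Theory}, vol.~26, no.~5, pp.~518--521, 1980.
\bibitem{HK} M.~T. Harrison and I.~Kontoyiannis, ``Estimation of the rate-distortion function,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~8, pp.~3757--3762, 2008.
\bibitem{YENM} Y.~Yang, S.~Eckstein, M.~Nutz, and S.~Mandt, ``Estimating the rate-distortion function by Wasserstein gradient descent,'' arXiv:2310.18908, 2023.
\bibitem{Rose} K.~Rose, ``A mapping approach to rate-distortion computation and analysis,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, no.~6, pp.~1939--1952, 1994.
\bibitem{LHS} E.~Lei, H.~Hassani, and S.~Saeedi Bidokhti, ``Neural estimation of the rate-distortion function with applications to operational source coding,'' \emph{IEEE J. Select. Areas Inform. Theory}, vol.~3, no.~4, pp.~674--686, 2022.
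\bibitem{Li} D.~Li, J.~Huang, C.~Huang, X.~Qin, H.~Zhang, and P.~Zhang, ``Fundamental limitation of semantic communications: Neural estimation for rate-distortion,'' arXiv:2401.01176, 2024.
\bibitem{Survey} S.~Wu, S.~Xu, L.~Chen, Q.~Sun, H.~Wu, H.~Wu, and W.~Zhang, ``A survey of learn-to-compute paradigms for rate-distortion-type problems,'' arXiv:2607.05417, 2026.
\bibitem{YSZ} Z.~Yu, Q.~Sun, and W.~Zhang, ``Data-driven neural estimation of indirect rate-distortion function,'' arXiv:2410.09018, 2024.
\bibitem{MINE} M.~I. Belghazi, A.~Baratin, S.~Rajeswar, S.~Ozair, Y.~Bengio, A.~Courville, and R.~D. Hjelm, ``MINE: Mutual information neural estimation,'' arXiv:1801.04062, 2018.
\bibitem{Maker} P.~T. Maker, ``The ergodic theorem for a sequence of functions,'' \emph{Duke Math. J.}, vol.~6, pp.~27--30, 1940.
\bibitem{Breiman} L.~Breiman, ``The individual ergodic theorem of information theory,'' \emph{Ann. Math. Statist.}, vol.~28, pp.~809--811, 1957.
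\bibitem{Csiszar} I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.
\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White, ``Multilayer feedforward networks are universal approximators,'' \emph{Neural Networks}, vol.~2, no.~5, pp.~359--366, 1989.
\bibitem{Wald} A.~Wald, ``Note on the consistency of the maximum likelihood estimate,'' \emph{Ann. Math. Statist.}, vol.~20, no.~4, pp.~595--601, 1949.
\end{thebibliography}
\end{document}
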